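# The Highest Precision Wall: An Optimizer-Independent Boundary for Matrix Sensing under Power-Law Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Kyo proposed that an optimizer with precision floor $\epsilon$ stops recovering a rank-$D$ matrix of size $V$ once the power-law exponent $s$ of the measurements exceeds $[\log(1/\epsilon)-\log V]/\log(VD)$, plus a fitted lag. We determine how far any optimizer can move this wall when the floor is an adversarial error of at most $\epsilon$ in each gradient entry. We take a Gaussian ground truth, $\lceil\alpha VD\rceil$ Gaussian measurements with $\alpha>1$ fixed, ranks $2\le D\le cV$, and $s$ in a fixed compact subset of $(1,\infty)$. For $T\ge V^3$ queries, made at points of at most about twice the norm of the true factor, the best possible wall is

$$
s^\ast=\frac{\log(1/\epsilon)-\log V+\frac12\log\ell}{\log(VD)-\frac12\log\Lambda},\qquad \ell=\min(V,\lceil\log T\rceil),\quad \Lambda=1+\log\frac{V}{\max(D,\ell)},
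$$

up to $O(1/\log(VD))$. Above it, no optimizer does appreciably better than returning zero, even if it knows the measurement matrices. Below it, an optimizer that knows the model parameters and sees only gradients recovers the matrix. The gain from $\Lambda$ is a finite-sample effect: for polynomial $T$ and large $V/D$, the sample loss can be solved at precisions where its expectation cannot. We also give the corresponding bounds for Gaussian gradient noise and for noisy measurements.

## 1 Introduction

When measurement energy decays as $j^{-s}$ across coordinates, the rare rows of a low-rank matrix have little influence on the loss. At finite precision they eventually become invisible.

Kyo [1] studied this effect in Burer–Monteiro matrix sensing with $m=1.5VD$ measurements. That paper approximates the weakest curvature at the solution by

$$
\lambda=V^{-(s+1)}D^{-s}
$$

and equates it with the optimizer's precision floor $\epsilon$. The resulting *precision wall* is

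$$
s^\ast\approx\frac{\log(1/\epsilon)-\log V}{\log(VD)}+\delta_O . \tag{1}
$$

The lag $\delta_O$ is fitted to experiments, and equals $0.48$ for Adam.

The argument for (1) is heuristic, and it considers one direction of the expected Hessian near the solution. A different optimizer could query elsewhere, combine many gradients, or infer the rare rows from the gradients of the common ones. We ask how much all such strategies can gain.

**Main claim.** Suppose each gradient entry may be wrong by $\epsilon$, and queries lie in a ball of about twice the norm of the true factor. Under the assumptions of §2, which include $s>1$ and $2\le D\le cV$, the best wall attainable with $T\ge V^3$ queries is

$$
\boxed{s^\ast=\frac{\log(1/\epsilon)-\log V+\frac12\log\ell}{\log(VD)-\frac12\log\Lambda}\ \pm\ O\!\left(\frac1{\log(VD)}\right),} \tag{2}
$$

where $\ell=\min(V,\lceil\log T\rceil)$ and $\Lambda=1+\log(V/\max(D,\ell))$. For polynomial budgets, (1) with zero lag is therefore optimal to leading order. The lag that can be gained has order $\log\log V/\log V$.

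**Summary of results and scope.**

1. **A lower bound for every optimizer (§4).** Recovery is impossible once $\epsilon\ge C\lambda\sqrt\ell\,\Lambda^{s/2}$. The optimizer may be adaptive, randomized and computationally unbounded, and it may know the measurement matrices.

2. **A matching optimizer (§5).** Recovery is possible once $\epsilon\le c\lambda\sqrt\ell\,\Lambda^{s/2}$, from gradient queries and the model parameters alone. This holds at every fixed oversampling ratio above $1$, including the ratio $1.5$ of [1].

3. **The expected loss is harder (§6).** On the expected loss, recovery already fails at $\epsilon\ge C\lambda\sqrt{\log T}$. With finitely many measurements, the rare rows leak into every entry of the back-projected residual. Our optimizer reads them from the entries $(i,j)$ with $ij\lesssim VD/\Lambda$, which the gradient reports most accurately.

4. **Other kinds of imprecision (§4–§6).** For independent Gaussian gradient noise the threshold is $\lambda\sqrt{T/D}$. We attain it when $D\le V/\log V$ and $T\ge C\log V$. For noise in the measurements, with the measurement matrices known, the threshold is $\sqrt{D\lambda}$.

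These results treat precision as error in what the optimizer observes. They do not constrain Adam run with exact gradients (§7.2).

## 2 Problem Setup

**Power-law matrix sensing.** We use the measurements and normalisation of [1]. Let $U^\ast\in\mathbb R^{V\times D}$ have independent $N(0,1/V)$ entries, and let $M^\ast=U^\ast U^{\ast\top}$. Put

$$
B=\operatorname{diag}(j^{-s/2})_{j\le V},\qquad \Sigma=VB^2/\operatorname{tr}B^2 .
$$

For $k\le m$, let $G_k$ have independent $N(0,1/(Vm))$ entries, and set

$$
A_k=\Sigma^{1/2}\frac{G_k+G_k^\top}{2}\Sigma^{1/2},\qquad b_k=\langle A_k,M^\ast\rangle,\qquad L(U)=\frac1m\sum_k\big(\langle A_k,UU^\top\rangle-b_k\big)^2 .
$$

**Standing assumptions.** Fix $\alpha>1$, $\delta\in(0,1/2)$, and a compact subinterval of $(1,\infty)$ containing $s$. Positive constants $c,C$ depend only on these three choices and may change between occurrences. Write $n=VD$ and take $m=\lceil\alpha n\rceil$. We assume $2\le D\le c_\ast V$ for a sufficiently small constant $c_\ast$. In particular, $V$ is large.

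Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_\ast$ is the nuclear norm. Logarithms are natural.

**Optimizers and oracles.** An optimizer knows the scalar parameters of the model. It adaptively queries at most $T$ points with $\|U\|\le2\sqrt D$, and then outputs a matrix $\widehat M$. For comparison, $\|U^\ast\|\approx\sqrt D$. Its internal computation is unrestricted.

- Under a *hard floor* $\epsilon$, each answer differs from $\nabla L(U)$ by at most $\epsilon$ in every entry. An adversary who knows the instance chooses the errors.
- Under a *noisy floor* $\epsilon$, each answer is $\nabla L(U)$ plus fresh independent $N(0,\epsilon^2)$ entries.
- With *noisy data* at level $\epsilon$, there are no queries. The optimizer receives the $A_k$, and the $b_k$ with independent $N(0,\epsilon^2)$ errors.

The three thresholds will be

$$
\epsilon_{\rm hard}=\lambda\sqrt\ell\,\Lambda^{s/2},\qquad \epsilon_{\rm noise}=\lambda\sqrt{T/D},\qquad \epsilon_{\rm data}=\sqrt{D\lambda}.
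$$

**Recovery metric.** Let $\operatorname{err}=\|\widehat M-M^\ast\|/\|M^\ast\|$. An optimizer *recovers* if $\Pr(\operatorname{err}\le\delta)\ge1-\delta$. It *fails* if $\Pr(\operatorname{err}\le1-\delta)\le\delta$. The zero matrix has error $1$.

**Gaussian facts.** Besides Gaussian concentration, we use three standard results.

- **(G1)** For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [4].
- **(G2)** For a standard Gaussian matrix $G$,
$$\mathbb E\sup_{u\in\mathcal U,\,v\in\mathcal V}u^\top Gv\le\operatorname{rad}(\mathcal U)w(\mathcal V)+\operatorname{rad}(\mathcal V)w(\mathcal U).$$
Here $w$ is Gaussian width and $\operatorname{rad}$ is the largest norm in the set [5].
- **(G3)** A normalised Gaussian map with $q\ge C(\theta)\rho R$ rows preserves the squared norms of all $R\times R$ matrices of rank at most $\rho$ to within a factor $1\pm\theta$, with probability at least $1-Ce^{-c(\theta)q}$ [6, Theorem 2.3].

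## 3 Whitening and the Curvature Scale

Write $A_k=aB\Gamma_kB$, where $a=\sqrt{V/m}/\operatorname{tr}B^2$. The $\Gamma_k$ are then standard Gaussian vectors in the Euclidean space of symmetric matrices. Define

$$
\mathcal AX=m^{-1/2}(\langle\Gamma_k,X\rangle)_{k\le m},\qquad Q=\mathcal A^\ast\mathcal A,\qquad W=BU^\ast,\qquad X^\ast=WW^\top .
$$

Then $\mathbb EQ$ is the identity, and

$$
\nabla L(U)=\mathcal H(UU^\top-M^\ast)\,U,\qquad \mathcal H(M):=4a^2B\,Q(BMB)\,B. \tag{3}
$$

We will see that $X^\ast$ must be found to accuracy of order $\mu:=DV^{-1/2}n^{-s/2}$. The scales are related by

$$
a^2\asymp 1/D,\qquad \mu=\sqrt{Dn}\;n^{s/2}\lambda,\qquad a^2\mu^2\asymp D\lambda. \tag{4}
$$

**Lemma 3.1 (Regular ground truth).** Fix an integer $R$ with $2D\le R<V$. Split $W$ into its first $R$ rows $W_1$ and its remaining rows $W_2$. With probability at least $1-\delta/8$,

$$
\|U^\ast\|_{\rm op}\le2,\qquad \|M^\ast\|\ge\frac{\sqrt D}2,\qquad \sigma_{\min}(W_1)^2\ge\nu:=\frac{cD^{1-s}}V,\qquad \|W_2\|_{\rm op}^2\le\frac{CR^{1-s}}V .
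$$

The constants do not depend on $R$.

*Proof.* The first two bounds follow from (G1).

The first $2D$ rows of $U^\ast$ have least singular value at least $c\sqrt{D/V}$ with probability $1-\delta/32$. For large $D$ this follows from (G1). For the finitely many other $D$, it follows from almost sure full rank. The matching entries of $B$ are at least $(2D)^{-s/2}$, which gives the third bound.

By (G2),

$$
\sqrt V\,\mathbb E\|W_2\|_{\rm op}\le\Big(\sum_{j>R}j^{-s}\Big)^{1/2}+\sqrt D\,R^{-s/2}\le CR^{(1-s)/2}.
$$

Markov's inequality gives the last bound. ∎

The next proposition confirms the order of the curvature approximation in [1].

**Proposition 3.2 (Weakest curvature).** With probability at least $1-\delta$, the smallest nonzero eigenvalue of $\mathbb E[\nabla^2L(U^\ast)\mid U^\ast]$ lies in $[c\lambda,C\lambda]$.

*Proof.* In direction $\Delta$, with $Z=B\Delta$, the quadratic form is

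$$
2a^2\|WZ^\top+ZW^\top\|^2=4a^2\big(\|ZW^\top\|^2+\operatorname{tr}[(W^\top Z)^2]\big).
$$

It vanishes on the $\binom D2$-dimensional space of directions $U^\ast\Omega$ with $\Omega$ antisymmetric. The subspace where $W^\top Z$ is symmetric has codimension $\binom D2$, and there the form is at least $4a^2\nu V^{-s}\|\Delta\|^2\ge c\lambda\|\Delta\|^2$. Courant–Fischer gives the lower bound.

For the upper bound, take $\Delta=xv^\top$ with unit vectors $x,v$. Choose $x$ supported on $j>V/2$ and orthogonal to the columns of $U^\ast$, so that $\Delta$ is orthogonal to the kernel. Choose $v$ orthogonal to the first $D-1$ rows of $U^\ast$, as a function of those rows. Then $\mathbb E\|Wv\|^2\le CD^{1-s}/V$, and the form is at most $8a^2(V/2)^{-s}\|Wv\|^2$. Apply Markov's inequality. ∎

## 4 The Precision Wall for All Optimizers

Given the $A_k$, the gradient (3) depends on the ground truth only through $\Theta:=\mathcal H(M^\ast)$. We show that recovery requires order $n$ nats of information, and that an oracle can answer every query while revealing less.

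### 4.1 Side information and the cost of recovery

Set $\gamma=\delta^2/4000$, $r=\lfloor\gamma D\rfloor$ and $v_0=\lceil\gamma V\rceil$. Let $\mathcal S$ consist of:

- all the $A_k$ and the optimizer's random seed;
- the first $v_0$ rows of $U^\ast$;
- the projections of the other rows onto the span of the first $r$ rows.

Write $U^\ast=U^0+U^1$, where $U^0$ is the revealed part. Given $\mathcal S$, the matrix $\sqrt V\,U^1$ is standard Gaussian on a subspace of $\mathbb R^{V\times D}$.

Let $X^1$ agree with $B(M^\ast-\frac DVI)B$ on the entries satisfying $\min(i,j)>r$ and $\max(i,j)>v_0$, and let it vanish elsewhere. Put $\Theta^1=4a^2B\,Q(X^1)\,B$. Then $X^\ast-X^1$ and $\Theta^0:=\Theta-\Theta^1$ are functions of $\mathcal S$.

**Lemma 4.1 (Size of the hidden part).** The matrix $X^1$ is supported on $ij\ge\gamma^2n$, and

$$
\mathbb E\|X^1\|^2\le C\mu^2,\qquad \mathbb E(\Theta^1_{ij})^2\le C\,\frac{\lambda^2}D\Big(\frac n{ij}\Big)^s\quad\text{for all }i,j .
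$$

*Proof.* The support claim follows from the definition. On the support,

$$
\mathbb E(X^1_{ij})^2\le2DV^{-2}(ij)^{-s}\le C\mu^2/n.
$$

Since $s>1$,

$$
\mathbb E\|X^1\|^2\le4DV^{-2}\sum_{i>r}i^{-s}\sum_{j>v_0}j^{-s}\le CDV^{-2}n^{1-s}=C\mu^2 .
$$

Given $U^\ast$, the entry $(QX^1)_{ij}$ is an average of $m$ independent products of two jointly Gaussian variables. Its mean is $X^1_{ij}$ and its variance is at most $2\|X^1\|^2/m$. Hence $\mathbb E(QX^1)_{ij}^2\le C\mu^2/n$. Multiply by $16a^4(ij)^{-s}$ and use (4). ∎

**Lemma 4.2 (Information needed).** There is a constant $\beta>0$ such that $I(U^\ast;\widehat M\mid\mathcal S)\le3\beta n$ implies $\Pr(\operatorname{err}\le1-\delta)\le\delta/2$.

*Proof.* We have $\mathbb E\|U^0\|^2\le3\gamma D$. Outside an event of probability $3\delta/8$, the conclusions of Lemma 3.1 therefore hold and $\|U^0\|\le\sqrt{\delta D}/16$. Assume these bounds, and suppose $\operatorname{err}\le1-\delta$.

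The unit matrix $\Phi=\widehat M/\|\widehat M\|$ then satisfies $\langle\Phi,M^\ast\rangle\ge\sqrt\delta\,\|M^\ast\|$. Let $\Pi$ project onto the top $q=\lceil4D/\delta\rceil$ left singular vectors of $\widehat M$. Since $\|(I-\Pi)\Phi\|_{\rm op}\le q^{-1/2}$,

$$
\sqrt\delta\,\|M^\ast\|\le\|\Pi M^\ast\|+q^{-1/2}\|M^\ast\|_\ast\le2\|\Pi U^\ast\|+\tfrac12\sqrt\delta\,\|M^\ast\| .
$$

Thus $\|\Pi U^\ast\|\ge\sqrt{\delta D}/8$, and the event $E=\{\|\Pi U^1\|\ge\sqrt{\delta D}/16\}$ occurs.

Consider the law with the same conditional marginals under which $\widehat M$ and $U^\ast$ are independent given $\mathcal S$. Under it, conditionally on $\mathcal S$ and $\widehat M$,

$$
\mathbb E\|\Pi U^1\|\le\sqrt{qD/V}\le\sqrt{\delta D}/32.
$$

By Gaussian concentration, $E$ has probability at most $e^{-\delta n/2048}$ under that law. Data processing for relative entropy gives, under the true law,

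$$
\Pr(E)\le\frac{3\beta n+\log2}{\delta n/2048}.
$$

This is at most $\delta/8$ when $\beta$ is small and $n$ is large. ∎

### 4.2 An approximation that reveals little

The next lemma is the source of the factor $\Lambda^{s/2}$.

**Lemma 4.3 (Low-information sketch).** Let $1\le\ell\le V$ be any integer, and let $\Lambda=1+\log(V/\max(D,\ell))$. There is a random matrix $\widehat\Theta$ with $I(U^\ast;\widehat\Theta\mid\mathcal S)\le\beta n$ and $\Theta-\widehat\Theta=E'+E''$, where

$$
\mathbb E\|E'\|_{\rm op}^2\le C\,\frac{\lambda^2\Lambda^s}D\,\ell,\qquad \mathbb E\|E''\|^2\le C\,\frac{\lambda^2\Lambda^s}D\,n .
$$

If $\ell=V$, then $E''=0$.

*Proof.* Let $x=\beta'n/\Lambda$, where $\beta'\in(0,1)$ is a small constant. Lemma 4.1 provides $h^2=C(\lambda^2/D)(n/x)^s$ such that $\mathbb E(\Theta^1_{ij})^2\le h^2(x/ij)^s$.

Call $\{\max(i,j)\le\ell\}$ the *corner*. With independent standard Gaussians $\xi_{ij}$, define

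$$
Z_{ij}=\Theta^1_{ij}+h_{ij}\xi_{ij},\qquad h_{ij}=h\max\Big\{1,\Big(\frac\ell{\max(i,j)}\Big)^{1/4}\Big\}.
$$

Set $\widehat\Theta_{ij}=\Theta^0_{ij}+Z_{ij}$ in the corner and wherever $ij\le x$. Set $\widehat\Theta_{ij}=\Theta^0_{ij}$ elsewhere.

*Information.* The Gaussian maximum-entropy bound gives

$$
I(U^\ast;\widehat\Theta\mid\mathcal S)\le\tfrac12\sum_{i,j}\log\big(1+\mathbb E(\Theta^1_{ij})^2/h_{ij}^2\big).
$$

Comparison with integrals shows that, for every $y>0$,

$$
\sum_{i\ge1}\log\big(1+(y/i)^s\big)\le Cy,\qquad \sum_{i,j\le\sqrt x}\log\big(1+(x/ij)^s\big)\le Cx. \tag{5}
$$

In the corner, fix the larger index $j$ and apply the first bound with $y=(x/j)(j/\ell)^{1/(2s)}$. Summing over $j\le\ell$ gives at most $Cx$.

Outside the corner, the two bounds in (5) give

$$
J:=\sum_{\max(i,j)>\ell}\log\big(1+(x/ij)^s\big)\le Cx\Big(1+\log\frac V{\max(\ell,\sqrt x)}\Big).
$$

Since $\Lambda\le V/D$, we have $\sqrt x\ge\sqrt{\beta'}D$. Hence $J\le C\beta'(1+\log(1/\beta'))\,n$. Fix $\beta'$ so that the total information is at most $\beta n$. Then $h^2\le C\lambda^2\Lambda^s/D$.

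*Error.* Let $E'$ and $E''$ be the parts of $\Theta-\widehat\Theta$ inside and outside the corner. Then

$$
\mathbb E\|E''\|^2\le h^2\sum_{\max(i,j)>\ell}\min\{1,(x/ij)^s\}\le2h^2J\le Ch^2n .
$$

Split $E'$ into the shells $2^p\le\max(i,j)<2^{p+1}$. Shell $p$ has independent centred Gaussian entries of standard deviation at most $h(\ell/2^p)^{1/4}$. The root mean square of its operator norm is therefore at most $Ch\ell^{1/4}2^{p/4}$. Summing over $2^p\le\ell$ gives $Ch\sqrt\ell$. ∎

### 4.3 The lower bounds

**Theorem 4.4 (No optimizer passes the wall).** Under the standing assumptions, every optimizer fails in each of the following cases, even if it is given the $A_k$.

- **(a)** The floor is hard, $T\ge V^3$ and $\epsilon\ge C\epsilon_{\rm hard}$, for a suitable adversary.
- **(b)** The floor is noisy, $T\ge1$ and $\epsilon\ge C\epsilon_{\rm noise}$.
- **(c)** The data are noisy and $\epsilon\ge C\epsilon_{\rm data}$.
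- **(d)** The floor is hard, $L$ is replaced by $\mathbb E[L\mid U^\ast]$, $T\ge V^3$ and $\epsilon\ge C\lambda\sqrt{\log T}$, for a suitable adversary.

*Proof.* **(a)** Take the sketch of Lemma 4.3 with $\ell=\min(V,\lceil\log T\rceil)$. The oracle maintains a matrix $\Theta'$, initially $\widehat\Theta$. It corrects $\Theta'$ toward $\widetilde\Theta=\Theta-E'$ only when a query forces it to.

On a query $U$, suppose some row index $i$ and some column $u$ of $U$ satisfy

$$
|e_i^\top(\widetilde\Theta-\Theta')u|>\epsilon/2 .
$$

The oracle then adds $\pm\frac\epsilon{8D}e_iu^\top$ to $\Theta'$, with the sign of the discrepancy. It repeats this until no such pair remains, and answers $\mathcal H(UU^\top)U-\Theta'U$.

Since $\|u\|^2\le4D$, each correction lowers $\|\widetilde\Theta-\Theta'\|^2$ by at least $\epsilon^2/(16D)$. This quantity starts at $\|E''\|^2$. The total number $N_c$ of corrections therefore satisfies

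$$
\mathbb EN_c\le16D\,\mathbb E\|E''\|^2/\epsilon^2\le Cn\lambda^2\Lambda^s/\epsilon^2 .
$$

A correction is specified by a query number, a row, a column and a sign. With one stop-or-continue bit per position, the list of corrections has entropy at most

$$
\log2+\mathbb EN_c\cdot\log(4TVD).
$$

If $\ell=V$, then $N_c=0$. Otherwise $\log(4TVD)\le C\ell$. In both cases the entropy is at most $\log2+Cn(\epsilon_{\rm hard}/\epsilon)^2\le2\beta n$.

By induction over the queries, $\mathcal S$, $\widehat\Theta$ and this list determine the entire interaction. Hence $I(U^\ast;\widehat M\mid\mathcal S)\le3\beta n$, and Lemma 4.2 applies to this oracle.

Every answer has entrywise error at most $\epsilon/2+2\sqrt D\,\|E'\|_{\rm op}$. By Markov's inequality, this exceeds $\epsilon$ with probability at most $C(\epsilon_{\rm hard}/\epsilon)^2\le\delta/2$. That event is decided before the first query, and on it the adversary answers exactly instead. The adversary is now always legal, and $\Pr(\operatorname{err}\le1-\delta)\le\delta$.

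**(b)** Take the sketch with $\ell=V$, so that $\mathbb E\|\Theta-\widehat\Theta\|_{\rm op}^2\le C\lambda^2V/D$. Given $\mathcal S$, $\widehat\Theta$ and the earlier answers, the answer at $U$ is a known matrix, minus $(\Theta-\widehat\Theta)U$, plus Gaussian noise. It carries at most

$$
\mathbb E\|(\Theta-\widehat\Theta)U\|^2/(2\epsilon^2)\le C\lambda^2V/\epsilon^2
$$

nats about $U^\ast$. The chain rule gives $I(U^\ast;\widehat M\mid\mathcal S)\le\beta n+Cn(\epsilon_{\rm noise}/\epsilon)^2$. Apply Lemma 4.2.

**(c)** Given $\mathcal S$, the unknown part of $(b_k)$ is $a\sqrt m\,\mathcal AX^1$. By Lemma 4.1 and (4), the data carry at most $Ca^2m\mu^2/\epsilon^2\le Cn(\epsilon_{\rm data}/\epsilon)^2$ nats. Apply Lemma 4.2.

**(d)** For the expected loss, $Q$ is replaced by the identity. Take $\widehat\Theta=4a^2B(X^\ast-X^1)B$, which is a function of $\mathcal S$. Take $E'=0$ and $E''=4a^2BX^1B$. Lemma 4.1 gives

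$$
\mathbb E\|E''\|^2\le Ca^4n^{-s}\mu^2\le Cn\lambda^2/D.
$$

The correction list from (a) then has entropy at most $\log2+Cn\lambda^2\log T/\epsilon^2$. Apply Lemma 4.2. ∎

## 5 Reaching the Wall

### 5.1 A solver that tolerates inexact residuals

Split the coordinates after the first $R$. Write a symmetric matrix as $X=(H,F,N)$, where $H$ is the leading $R\times R$ block, $F$ is the upper off-diagonal block, and $N$ is the trailing block. Let $\mathcal E$ be the subspace $N=0$, and let $P_{\mathcal E}$ be its orthogonal projection. Let $B_2$ be the trailing block of $B$.

Call $X$ *admissible* if $H$ and $F$ have rank at most $D$, and $N=YY^\top$ for a matrix $Y$ with $D$ columns and $\|B_2^{-1}Y\|_{\rm op}\le2$.

**Proposition 5.1 (Inexact solver).** There are a constant $\theta>0$ and an integer $R\asymp D$ such that the following hold with probability at least $1-\delta/2$ over the instance.

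The conclusions of Lemma 3.1 hold, $\|\mathcal AP_{\mathcal E}\|_{\rm op}\le C$, and $\|\mathcal A(X-X^\ast)\|\le C\|X-X^\ast\|$ for every admissible $X$.

Suppose that in round $t$ a routine returns, for any admissible $X$, a matrix $g(X)\in\mathcal E$ with

$$
\|g(X)-P_{\mathcal E}Q(X^\ast-X)\|\le\eta_t+\theta\|X-X^\ast\|. \tag{6}
$$

Then an algorithm making $O(1)$ calls per round achieves, after $t_0$ rounds,

$$
\operatorname{err}\le\frac C\mu\Big(2^{-t_0}\sqrt D+\sum_{t=1}^{t_0}2^{t-t_0}\eta_t\Big). \tag{7}
$$

The algorithm accesses the instance only through $g$.

The proof is in Appendix A. We work on this event from now on. Fix $t_0=O(\log V)$ so that the first term of (7) contributes at most $\delta/2$. It remains to implement (6).

### 5.2 Residuals from gradient queries

**Lemma 5.2 (Probing).** Let $Z$ have $\lfloor D/2\rfloor$ columns and $\|Z\|\le\sqrt D$. Let $M$ be symmetric. Each of $\mathcal H(M)Z$ and $\mathcal H(M^\ast-M)Z$ is a known linear combination of column blocks of $O(1+\operatorname{rank}(M)/D)$ gradients at legal query points. The absolute values of the coefficients sum to at most $C\|M\|_\ast/D$ and $C(1+\|M\|_\ast/D)$, respectively.

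*Proof.* Let $Y$ have the same shape as $Z$, with $\|Y\|^2=D$. Query $[Y,Z]$, $[0,Z]$ and $[0,Z/2]$, adding a zero column if $D$ is odd. Let $g_1,g_2,g_3$ be the second column blocks of these gradients. By (3),

$$
\mathcal H(YY^\top)Z=g_1-g_2,\qquad \mathcal H(M^\ast)Z=(g_2-8g_3)/3 .
$$

Grouping eigenvalues of equal sign gives $M=\sum_qc_qY_qY_q^\top$ with $O(1+\operatorname{rank}(M)/D)$ terms, where $\|Y_q\|^2=D$ and $\sum|c_q|=\|M\|_\ast/D$. Use linearity. ∎

We apply the lemma to matrices $M=B^{-1}YB^{-1}$ and convert back through

$$
(QY)_{ij}=\frac{(ij)^{s/2}}{4a^2}\,\mathcal H(B^{-1}YB^{-1})_{ij}. \tag{8}
$$

If a symmetric $Y$ has rank at most $\rho$ and is supported on $ij\le Cn$, then

$$
\frac{\|B^{-1}YB^{-1}\|_\ast}D\le\frac{C\sqrt\rho\,n^{s/2}\|Y\|}D=C\sqrt{\frac\rho V}\,\frac{\|Y\|}\mu. \tag{9}
$$

Now let $X$ be admissible and $M=B^{-1}XB^{-1}$. The matrix $M^\ast$ and the trailing blocks of $M$ and $M^\ast$ each have nuclear norm at most $4D$. Applying (9) to $P_{\mathcal E}(X-X^\ast)$, whose rank is at most $2R$, gives

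$$
1+\frac{\|M\|_\ast}D\le C\Big(1+\sqrt{\frac DV}\,\frac{\|X-X^\ast\|}\mu\Big). \tag{10}
$$

Reading the entries of $\mathcal E$ directly costs a factor of order $n^{s/2}$ in (8). The next lemma finds order $n$ entries that cost less.

**Lemma 5.3 (Hyperbolic cross).** Put $C_0=400\alpha$ and

$$
x=\frac{C_0n}\Lambda,\qquad w=\max\big(\ell,\lceil\sqrt{2C_0n}\,\rceil\big),\qquad i_0=\lfloor x/w\rfloor,\qquad J_i=\min(V,\lfloor x/i\rfloor).
$$

The set $S=\{(i,j):i\le i_0<j\le J_i\}$ satisfies

$$
4m\le|S|\le\sum_{i\le i_0}J_i\le C_0n.
$$

Moreover $i_0\le C\sqrt n$, and $J_i\ge\ell$ for all $i\le i_0$.

*Proof.* Since $D/V$ is small, $w\le V$. For $i\le i_0$ we have $J_i\ge w\ge2i_0$. Also $i_0\le C_0n/w\le C\sqrt n$.

Put $z=V/\max(D,\ell)$ and $V'=\min(V,x)$. Smallness of $D/V$ gives $z^{1/3}\le V/w\le z$. Since $\Lambda=1+\log z\le6z^{1/6}$, we also have $V'/V\ge z^{-1/6}$. Hence $z^{1/6}\le V'/w\le z$. In particular $i_0\ge1$.

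The function $f(u)=\min(V',x/u)$ is nonincreasing and is constant on $(0,1]$. It satisfies

$$
\int_0^{x/w}f=x\big(1+\log(V'/w)\big)\in[C_0n/6,\ C_0n].
$$

The sum $\sum_{i\le i_0}f(i)$ lies between half this integral and the whole integral. Finally, $J_i\le f(i)$ and $J_i-i_0\ge J_i/2\ge f(i)/4$. So $|S|\ge C_0n/48\ge4m$. ∎

### 5.3 The upper bounds

**Theorem 5.4 (The wall is attained).** Under the standing assumptions, some optimizer recovers in each of the following cases.

- **(a)** The floor is hard, $T\ge V^3$ and $\epsilon\le c\epsilon_{\rm hard}$, for every adversary.
- **(b)** The floor is noisy, $T\ge C\log V$, $D\le V/\log V$ and $\epsilon\le c\epsilon_{\rm noise}$.
- **(c)** The data are noisy and $\epsilon\le c\epsilon_{\rm data}$.

In (a) and (b), the optimizer is given neither the $A_k$ nor the $b_k$.

*Proof.* **(a)** Put $\kappa=\epsilon/\epsilon_{\rm hard}\le1$. Let $\mathcal F$ be the space of symmetric matrices supported on $S\cup S^\top$. Its members have rank at most $2i_0\le C\sqrt n$. By (G1) and Lemma 5.3, the operator $\mathcal K=\mathcal AP_{\mathcal F}\mathcal A^\ast$ has spectrum in $[1/4,C]$ with probability at least $1-\delta/2$.

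*Step 1: reading entries in blocks.* Partition $\{1,\dots,V\}$ into consecutive blocks of length $\ell'=\lceil c'\ell\rceil$, where $c'$ is a small constant. The last block may be shorter. For each block take a $\frac12$-net of its unit sphere, of size at most $5^{\ell'}$.

Suppose we know $\Psi(\sqrt D\,v)$ to entrywise accuracy $\epsilon'$, for some matrix $\Psi$ and every net vector $v$. For each row and block, choose a vector consistent with these values. Its difference from the true row segment has inner product at most $2\epsilon'/\sqrt D$ with every net vector. That difference therefore has norm at most $4\epsilon'/\sqrt D$.

By Lemma 5.3, the set $S$ meets at most $\sum_{i\le i_0}\lceil J_i/\ell'\rceil\le Cn/\ell$ row segments. The first $R$ rows also contain at most $Cn/\ell$ segments. Apply the conversion (8) to the entries on and above the diagonal, and extend by symmetry. By (4), the Frobenius error on $\mathcal F$ is at most

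$$
CD\,x^{s/2}\sqrt{n/\ell}\;\frac{\epsilon'}{\sqrt D}\le C\mu\,\frac{\epsilon'}{\epsilon_{\rm hard}} .
$$

On $\mathcal E$ the same bound holds with an extra factor $\Lambda^{s/2}$.

Lemma 5.2 supplies the required products, with $\epsilon'$ equal to $\epsilon$ times the coefficient sum. Using (10) and (9), we obtain two operations.

- **(A)** For admissible $X$, we can compute $P_{\mathcal F}Q(X^\ast-X)$ to within $C\kappa(\mu+\|X-X^\ast\|)$.
- **(B)** For $Y\in\mathcal F$, we can compute $P_{\mathcal F}QY$ and $P_{\mathcal E}QY$ to within $C\kappa\Lambda^{s/2}(D/V)^{1/4}\|Y\|\le C\kappa\|Y\|$.

The last inequality uses $\Lambda\le1+\log(V/D)$.

*Step 2: moving the residual from $\mathcal F$ to $\mathcal E$.* For a small constant $\theta'$, fix a polynomial $\varphi$ with $|t\varphi(t)-1|\le\theta'$ on $[1/4,C]$. We have the identity

$$
P_{\mathcal E}\mathcal A^\ast\,\mathcal K\varphi(\mathcal K)\,\mathcal A(X^\ast-X)=P_{\mathcal E}Q\;\varphi(P_{\mathcal F}QP_{\mathcal F})\;P_{\mathcal F}Q(X^\ast-X).
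$$

The left side is within $C\theta'\|X-X^\ast\|$ of $P_{\mathcal E}Q(X^\ast-X)$.

Evaluate the right side with one use of (A) and $1+\deg\varphi$ uses of (B). The exact operators in (B) have norm at most $C$, and the exact output of (A) has norm at most $C\|X-X^\ast\|$. The evaluation error is therefore at most $C(\theta')\kappa(\mu+\|X-X^\ast\|)$.

Choose $\theta'$ small, and then $\kappa$ small. Then (6) holds with $\eta_t=C\kappa\mu$, and (7) gives $\operatorname{err}\le\delta$.

*Step 3: counting queries.* There are $O(\log V)$ uses of (A) and (B). Each takes $O(V)$ queries for each of at most $V5^{\ell'}$ net vectors. For small $c'$, the total is at most $CV^2T^{1/4}\log V\le T$.

**(b)** Apply Lemma 5.2 with $Z$ ranging over $O(1)$ groups of coordinate vectors that cover $e_1,\dots,e_R$. Admissible matrices have rank at most $4D$, so this takes $O(1)$ queries. Repeat each query $q$ times and average.

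We obtain the first $R$ columns of $\mathcal H(M^\ast-M)$, where $M=B^{-1}XB^{-1}$. The errors are independent Gaussians of standard deviation at most $C\epsilon q^{-1/2}(1+\|M\|_\ast/D)$. By (4), (8) and (10), with probability $1-e^{-cn}$ the left side of (6) is at most

$$
C\frac{\epsilon}{\epsilon_{\rm noise}}\sqrt{\frac Tq}\,\Big(\mu+\sqrt{\frac DV}\,\|X-X^\ast\|\Big).
$$

In round $t$ take $q=\lceil c'T(2^{t-t_0}+1/t_0)\rceil$. For small $c'$ and $T\ge C\log V$, the total is at most $T$ queries.

Since $t_0D/V\le C$, the coefficient of $\|X-X^\ast\|$ is at most $\theta$ when $\epsilon/\epsilon_{\rm noise}$ is small. Also $\eta_t\le C(\epsilon/\epsilon_{\rm noise})2^{(t_0-t)/2}\mu$. Take a union bound over the $O(\log V)$ calls and sum the geometric series in (7).

**(c)** With $\tilde b$ the noisy measurements, set

$$
g(X)=P_{\mathcal E}\mathcal A^\ast\big(\tilde b/(a\sqrt m)-\mathcal AX\big).
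$$

With probability $1-e^{-cn}$ we have $\|\tilde b-b\|\le2\epsilon\sqrt m$. Then (6) holds with $\eta_t=C\epsilon/a\le C\mu\epsilon/\epsilon_{\rm data}$. Apply (7). ∎

## 6 Oracle-Dependent Walls

We now restate the thresholds as critical exponents.

**Corollary 6.1 (Three walls).** Assume the standing assumptions and the conditions on $T$ and $D$ in Theorem 5.4. In each row below, some optimizer recovers if $s\le s^\ast-C/\log(VD)$. Every optimizer fails if $s\ge s^\ast+C/\log(VD)$, against a suitable adversary in the first row.

| Source of error | Critical exponent $s^\ast$ |
|---|---|
| Hard gradient floor | $\dfrac{\log(1/\epsilon)-\log V+\frac12\log\ell}{\log(VD)-\frac12\log\Lambda}$ |
| Noisy gradient floor | $\dfrac{\log(1/\epsilon)-\log V+\frac12\log(T/D)}{\log(VD)}$ |
| Noisy data | $\dfrac{2\log(1/\epsilon)-\log(V/D)}{\log(VD)}$ |

*Proof.* In the first row, $\epsilon/\epsilon_{\rm hard}=(n/\sqrt\Lambda)^{s-s^\ast}$, and $n/\sqrt\Lambda\ge\sqrt n$. In the other two rows the corresponding ratios are $n^{s-s^\ast}$ and $n^{(s-s^\ast)/2}$. Apply Theorems 4.4 and 5.4. ∎

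Under a hard floor, a lag in (1) that stays above a positive constant as $V\to\infty$ thus requires $\exp(V^{\Omega(1)})$ queries. Under a noisy floor, averaging gives the best possible lag, $\log(T/D)/(2\log(VD))$. Direct access to the data doubles the coefficient of $\log(1/\epsilon)$.

**Corollary 6.2 (The sample loss is easier than its expectation).** Let $T=V^3$, and let $V/D$ be large. At every hard floor in the nonempty range

$$
C\lambda\sqrt{\log V}\ \le\ \epsilon\ \le\ c\lambda\sqrt{\log V}\,\log^{s/2}(V/D),
$$

some optimizer recovers from the gradients of $L$. Against a suitable adversary, every optimizer fails on the gradients of $\mathbb E[L\mid U^\ast]$.

*Proof.* Here $\ell\asymp\log V$ and $\Lambda\asymp\log(V/D)$. Apply Theorems 5.4(a) and 4.4(d). ∎

## 7 Discussion

### 7.1 Relation to prior work

**Precision walls.** The model, the scale $\lambda$ and the prediction (1) are due to Kyo [1]. A companion study [2] attributes a floor in Adam's denominator to gradient leakage from common rows into rare ones. Theorem 5.4(a) uses the same coupling in the opposite direction. A later study [3] raises empirical walls by tuning denominator constants, in a sensing model where the target carries the power law. These papers concern particular optimizers. To our knowledge, no bound covering all optimizers was known for the model of [1].

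**Inexact gradients.** The hard floor is an inexact first-order oracle of the kind studied in convex optimization [7] and in the statistical query model [8]. Li et al. [9] prove a statistical query lower bound for rank-one sensing with outliers, where the difficulty comes from corruption.

The correct-only-when-forced oracle in Theorem 4.4 follows iterative constructions from private data release [10, 11] and their use in description-length arguments [12]. Our addition is the sketch of Lemma 4.3 and the matching use of the hyperbolic cross, which together determine the logarithmic factors. The factor of two between the gradient and data walls reflects the classical squaring of the condition number by the normal equations.

**Low-rank recovery.** The solver combines variable projection [13] with singular value projection [14]. We use it for its tolerance to residual errors. Recovery near the degrees-of-freedom limit was studied earlier, for example by Romanov and Gavish [15]. Estimates like Lemma 3.1 for sketched power-law covariances appear in Lin et al. [16].

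### 7.2 Limitations

1. **Adam's denominator is not an oracle error.** It damps small gradients without corrupting them. Our lower bounds apply to Adam when its gradients are inexact. They neither prove nor contradict the onsets measured in [1], and our constants are not evaluated at those sizes.
2. **The query radius matters.** Unbounded probes $Z$ in Lemma 5.2 would make a fixed absolute error arbitrarily small relative to the signal. Some restriction on the radius is therefore necessary.
3. **The upper bounds measure oracle precision.** They assume exact internal arithmetic and knowledge of $s$.
4. **Some ranges remain open.** We do not treat $s\le1$, $D=1$, or $D$ close to $V$. For the noisy floor we prove tightness only when $D\le V/\log V$ and $T\ge C\log V$.

## 8 Conclusion

For $s>1$ and $2\le D\le cV$, with bounded queries and a polynomial budget $T\ge V^3$, power-law matrix sensing tolerates adversarial gradient errors of order

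$$
V^{-(s+1)}D^{-s}\,\sqrt{\log T}\,\log^{s/2}(V/D),
$$

and no larger. The first two factors are the curvature scale proposed in [1]. The two logarithmic factors are the entire improvement available to any optimizer in this model.

## Appendix A: Proof of Proposition 5.1

In §A.1–§A.2 and in the contraction argument of §A.3, constants $c,C$ do not depend on $\theta$ or $R$. We first choose $\theta$ small. Next we take $R$ to be a large multiple of $D$, so that Lemma 3.1 gives

$$
\sigma_{\min}(W_1)\ge\sqrt\nu,\qquad\|W_2\|_{\rm op}\le\theta\sqrt\nu .
$$

Finally we take $D/V$ small. Write

$$
X^\ast=(H^\ast,F^\ast,N^\ast)=(W_1W_1^\top,\ W_1W_2^\top,\ W_2W_2^\top).
$$

We identify $H$ with $(H,0,0)$.

### A.1 Uniform properties of the design

For a rank-$D$ orthogonal projection $P$ on $\mathbb R^R$, let $\mathcal T_P=\{(0,F,0):PF=F\}$. Let $\Pi_P$ project $\mathbb R^m$ onto $(\mathcal A\mathcal T_P)^\perp$. Put $p=1-(V-R)D/m$, so that $p\ge1-1/\alpha$.

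**Lemma A.1.** With probability at least $1-\delta/8$, the following hold for all $P$ simultaneously.

1. $\|\mathcal AX\|\le C\|X\|$ for every symmetric $X$ of rank at most $5D$.
2. $\|\mathcal AX\|\ge c\|X\|$ for every $X\in\mathcal T_P$.
3. For all symmetric $R\times R$ matrices $H,H'$ of rank at most $2D$,
$$|p^{-1}\langle\Pi_P\mathcal AH,\mathcal AH'\rangle-\langle H,H'\rangle|\le\theta\|H\|\|H'\|.$$

*Proof.* Unit symmetric matrices of rank at most $5D$ have Gaussian width at most $\sqrt{5D}\,\mathbb E\|\Gamma_1\|_{\rm op}\le C\sqrt n$. Item 1 follows from (G2) and concentration.

Fix $P$. Since $\dim\mathcal T_P\le m/\alpha$, item 2 follows from (G1). The projection $\Pi_P$ depends only on the off-diagonal blocks of the $\Gamma_k$. Conditionally on those blocks, $p^{-1/2}\Pi_P\mathcal A$ acts on leading blocks as a normalised Gaussian map with $pm$ rows. So (G3) and polarisation give item 3 with $\theta/2$ in place of $\theta$. Both items fail with probability at most $Ce^{-c(\theta)n}$.

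Take an $\omega$-net, in operator norm, of the orthonormal $R\times D$ frames. It has at most $(3/\omega)^{RD}$ points. For any constant $\omega$, a union bound over the net succeeds once $R/V$ is small.

A frame $O$ parametrises $\mathcal T_{OO^\top}$ isometrically by $Z\mapsto(0,OZ/\sqrt2,0)$. Moving $O$ by $\omega$ changes this matrix by one of rank at most $2D$ and norm at most $\omega\|Z\|$. By item 1, its composition with $\mathcal A$ changes by at most $C\omega$ in operator norm. For small $\omega$, item 2 thus extends to every $P$. It follows that $\Pi_P$ changes by at most $C\omega$. Taking $\omega$ to be a small multiple of $\theta$ extends item 3. ∎

### A.2 Completion and fitting

**Completion.** Suppose $H$ is positive semidefinite of rank at most $D$, and put $d=\|(H,F,0)-P_{\mathcal E}X^\ast\|$. We construct a trailing block and an estimate of $M^\ast$.

Factor $H=Y_0Y_0^\top$ with $Y_0\in\mathbb R^{R\times D}$. Lemma 5.4 of Tu et al. [17] states that some orthogonal matrix $O$ satisfies

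$$
\|Y_0-W_1O\|^2\le\frac{\|Y_0Y_0^\top-W_1W_1^\top\|^2}{2(\sqrt2-1)\,\sigma_{\min}(W_1)^2}.
$$

Raise every singular value of $Y_0$ below $\sqrt\nu$ to $\sqrt\nu$, and call the result $Y_1$. This is a nearest point to $Y_0$ in the set $\{\sigma_{\min}\ge\sqrt\nu\}$, which contains $W_1O$. Hence $\|Y_1-W_1O\|\le Cd/\sqrt\nu$.

With $Y_1^+$ the pseudoinverse,

$$
Y_1^+F-(W_2O)^\top=Y_1^+\big[(F-F^\ast)+(W_1O-Y_1)(W_2O)^\top\big].
$$

This has norm at most $Cd/\sqrt\nu$. Let $Y_2$ be the projection of $(Y_1^+F)^\top$ onto the convex set

$$
\{Y:\ \|Y\|_{\rm op}\le\theta\sqrt\nu,\ \|B_2^{-1}Y\|_{\rm op}\le2\}.
$$

The set contains $W_2O$, so $\|Y_2-W_2O\|\le Cd/\sqrt\nu$. Setting $N=Y_2Y_2^\top$ gives

$$
\|N-N^\ast\|\le C\theta d. \tag{11}
$$

To form the estimate, stack $Y_1$ on $Y_2$, multiply by $B^{-1}$, and clip the singular values at $2$. Clipping is projection onto a convex set containing $U^\ast O$. The result $\widehat U$ therefore satisfies

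$$
\|\widehat U-U^\ast O\|\le CV^{s/2}d/\sqrt\nu\le C\sqrt D\,d/\mu .
$$

So $\widehat M=\widehat U\widehat U^\top$ has

$$
\operatorname{err}\le Cd/\mu. \tag{12}
$$

**Fitting.** Let $X=(H,F,N)$ be admissible. Put

$$
u=\|H-H^\ast\|,\qquad v=\|N-N^\ast\|,\qquad \Delta=\|X-X^\ast\|.
$$

Choose a rank-$D$ projection $P$ with $PH=H$. Since $(I-P)W_1W_1^\top=(I-P)(H^\ast-H)$, we have $\|(I-P)W_1\|\le u/\sqrt\nu$. Hence $\|(I-P)F^\ast\|\le\theta u$.

The matrix $E_0=(0,(I-P)F^\ast,N^\ast-N)$ thus has rank at most $4D$ and norm at most $2\theta u+v$. Let $X^\circ=(H,F^\circ,N)$ minimise $\|\mathcal A(X^\ast-X^\circ)\|$ subject to $PF^\circ=F^\circ$. Least squares and items 1–2 of Lemma A.1 give

$$
\mathcal A(X^\ast-X^\circ)=\Pi_P\mathcal A(H^\ast-H+E_0),\qquad\|X^\circ-X^\ast\|\le C(u+v). \tag{13}
$$

To approximate $X^\circ$, start at $X_0=(H,PF,N)$ and iterate

$$
X_{i+1}=X_i+\tau P_{\mathcal T_P}g(X_i)
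$$

with a small constant step $\tau$. All iterates are admissible. Let $z_i=\|X_i-X^\circ\|$, so that $z_0\le C\Delta$. Write $\eta$ for the additive error in (6) during the current round. Items 1–2 and (6) give

$$
z_{i+1}\le(1-c)z_i+C\big(\eta+\theta(z_i+\Delta)\big).
$$

For small $\theta$, after $O(\log(1/\theta))$ steps the output $X^{\rm fit}$ satisfies

$$
\|X^{\rm fit}-X^\circ\|\le C(\eta+\theta\Delta). \tag{14}
$$

### A.3 One round

Start from $H=0$ and $F=0$, and apply completion. Each round begins with a completed iterate $(H,F,N)$ of error $d$. By (11), we have $u\le d$, $v\le C\theta d$ and $\Delta\le2d$. The round has four steps.

1. Fit $(H,F,N)$, obtaining $X^{\rm fit}$.
2. Let $G$ be $H$ plus $p^{-1}$ times the leading block of $g(X^{\rm fit})$. Let $H'$ be a nearest positive semidefinite matrix of rank at most $D$ to $G$.
3. Fit $(H',F,N)$, obtaining an off-diagonal block $F'$.
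4. Apply completion to $(H',F')$.

By (6), (13), (14) and Lemma A.1, every unit symmetric $R\times R$ matrix $H''$ of rank at most $2D$ satisfies

$$
\langle H'',G-H^\ast\rangle\le\langle H'',H-H^\ast\rangle+p^{-1}\langle\mathcal AH'',\Pi_P\mathcal A(H^\ast-H)\rangle+C(\eta+\theta d)\le C(\eta+\theta d).
$$

Since $\|H'-G\|\le\|H^\ast-G\|$, we have $\|H'-H^\ast\|^2\le2\langle H'-H^\ast,G-H^\ast\rangle$. Therefore

$$
\|H'-H^\ast\|\le C(\eta+\theta d).
$$

Applying (13) and (14) to step 3 gives the same bound for $\|F'-F^\ast\|$.

For small $\theta$, the new error is thus at most $d/2+C\eta$. Initially $d\le\|X^\ast\|\le4\sqrt D$. Iterating and applying (12) proves (7).

For admissible $X$, the matrix $X-X^\ast$ has rank at most $5D$, so item 1 bounds $\|\mathcal A(X-X^\ast)\|$. With $R/D$ now fixed, $\dim\mathcal E\le Cn$. Hence (G1) gives $\|\mathcal AP_{\mathcal E}\|_{\rm op}\le C$ with probability at least $1-\delta/8$. The failure probabilities sum to less than $\delta/2$. ∎
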